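# Low-Density Code-Domain NOMA in Flat Fading: The Optimum Throughput and the Price of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest ergodic throughput that linear spreading can support is determined for overloaded code-domain non-orthogonal multiple-access (NOMA) with i.i.d. flat fading known only to the receiver. The received powers are assumed non-constant with a finite fourth moment, which covers Rayleigh fading and random user activity. We first prove an explicit upper bound that holds for every signature matrix of every size. We then show that, at any fixed rational load and signal-to-noise ratio, the best signatures with $d$ non-zero chips per user fall short of this bound by $\Theta(1/d^2)$. The converse allows arbitrary amplitudes, phases and user-resource mappings, and its order is attained by explicit regular constant-modulus signatures. For tight signature matrices, the shortfall equals, within constant factors, the per-user sum of the fourth powers of the cross-correlations. Finally, for all sufficiently large $d$, locally tree-like regular signatures are shown to outperform dense random spreading under every such fading law, while remaining bounded away from the optimum.

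## I. Introduction

In code-domain NOMA, $K$ users share $N<K$ resources by means of spreading signatures. Low-density signatures, with only $d$ non-zero chips per user, are attractive because they keep the receiver simple. The basic design question is how much throughput this simplicity costs.

Shental, Zaidel and Shamai [1] computed the large-system throughput of *regular* low-density signatures on locally tree-like graphs, and observed that it exceeds the throughput of dense random spreading (RS). A rigorous closed-form treatment followed in [2]. Both works assume a non-fading channel, and [1] lists fading among its open directions. Without fading, the optimum over all signatures is classical. Every tight frame attains the Cover–Wyner bound [3], and tight frames can be very sparse. Sparsity is then free.

With flat fading or random activity, the throughput is no longer a function of the singular values of the signature matrix, and much less is known. Particular ensembles have been analyzed, including dense RS [4] and signatures with a single non-zero chip [5]. Formulas from free probability apply to Fourier-type and other incoherent matrices [6]–[8]. For random activity, Haikin, Zamir and Gavish conjectured that the resulting MANOVA spectrum, which equiangular tight frames produce, is asymptotically the best possible (see [9]). They proved the corresponding inequalities for the moments of order two to four [10]. We are not aware of a matching converse for the throughput itself, nor of one that accounts for sparsity.

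In this paper we solve the optimization problem and find the order of the cost of sparsity, under the assumptions of Section II.

1. No signature matrix, of any size, exceeds an explicit throughput $C^\star$ (Theorem 1). The expression is the one predicted by free probability; the converse is the new part. For independent user activity, this proves the capacity case of the conjecture above.
2. A tight frame loses, within constant factors, the per-user sum of the fourth powers of its cross-correlations (Theorem 2).
3. With $d$ chips per user the unavoidable loss is of order exactly $1/d^2$, and regular signatures attain this order (Theorem 3). Sparsity therefore has a price in fading, and $C^\star$ is the supremum over all signatures.
4. The advantage of the scheme of [1] over dense RS persists in fading for large $d$, and we compute its leading term. That scheme nevertheless stays a constant below $C^\star$ (Theorem 4).

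The proofs replace the fading gains, user by user, with one deterministic gain, in the manner of Lindeberg's method. This gain is chosen as in the coherent potential approximation of solid-state physics [11]. The key observation is that, with this choice, every replacement error has the same sign.

Section II describes the model, and Section III contains the results and their proofs. Section IV gives a numerical example, and Section V concludes.

## II. Code-Domain NOMA with Flat Fading

The received vector is
$$\mathbf y=\sum_{k=1}^K g_kx_k\,\mathbf a_k+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I_N).$$
The signatures $\mathbf a_k\in\mathbb C^N$ have unit norm and form the columns of $\mathbf A$. Each user has power $\mathsf{snr}$, and the load is $\beta=K/N>1$. The fading coefficients $g_k$ are i.i.d., and are known to the receiver but not to the transmitters. Put $h_k=\mathsf{snr}\,|g_k|^2$ and $\mathbf H=\mathrm{diag}(h_k)$. The ergodic sum capacity, in nats per resource, is
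$$C(\mathbf A)=\frac1N\,\mathbb E\ln\det(\mathbf I+\mathbf A\mathbf H\mathbf A^*).$$

**Standing assumption.** The generic gain $h\ge0$ is not almost surely constant, and $\mathbb Eh^4<\infty$. Random activity corresponds to $h\in\{0,\mathsf{snr}\}$.

We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $\beta$ and the law of $h$, which includes $\mathsf{snr}$. In particular, $c$ does not depend on $N$, $d$ or $\mathbf A$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

Let $\mathbf W=\mathbf A\mathbf A^*$ and $\mathbf G=\mathbf A^*\mathbf A$. The matrix $\mathbf A$ is *tight* if $\mathbf W=\beta\mathbf I$. It is *$(d,\beta d)$-regular* if each column has $d$ non-zero entries, each row has $\beta d$, and all of them have modulus $d^{-1/2}$.

For $\eta\in(0,1]$ define
$$q=\mathbb E\frac{\eta h}{1+\eta h},\qquad \gamma=\frac{q}{\eta(1-q)},\qquad \varphi(\zeta)=\mathbb E\ln(1+\zeta h)-\ln(1+\zeta\gamma).\tag{1}$$
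Thus $\gamma$ is the deterministic gain satisfying $\eta\gamma/(1+\eta\gamma)=q$.

Two values of $\eta$ will be used. The first, $\eta_\star$, solves
$$\eta+(\beta-1)\frac q{1-q}=1.\tag{2}$$
The left side increases continuously from $0$ to a value above $1$, so the solution exists and is unique. Equation (2) is equivalent to $\eta(1+\beta\gamma)=1+\eta\gamma$. With $\eta=\eta_\star$, define
$$C^\star=\ln(1+\beta\gamma)+\beta\varphi(\eta)=\beta\,\mathbb E\ln(1+\eta h)+(\beta-1)\ln(1-q)-\ln\eta.\tag{3}$$
The second value, $\eta_0$, solves $\eta+\beta q=1$. It is the multiuser efficiency of dense RS, whose large-system throughput is [4]
$$C^{\rm RS}=\beta\,\mathbb E\ln(1+\eta_0h)+\eta_0-1-\ln\eta_0.\tag{4}$$

## III. Throughput Analysis

In the lemmas, $\eta$ is arbitrary and the columns of $\mathbf A$ need only have norm at most $1$. The implied constants there may also depend on $\eta$, and on the parameter $\Lambda$ of Lemma 3. In every application, both are determined by $\beta$ and the law of $h$. We repeatedly use
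$$x-1-\ln x\ge\frac{(x-1)^2}{2\max(1,x)},\qquad x>0.\tag{5}$$

### A. The optimum throughput

**Lemma 1.** For all $\zeta\ge0$, $\varphi(\zeta)\le\varphi(\eta)$. For $\zeta\in[0,1]$,
$$\varphi(\eta)-\varphi(\zeta)\asymp(\zeta-\eta)^2,\qquad|\varphi'(\zeta)|\lesssim|\zeta-\eta|.$$

*Proof.* Let $t=\eta h/(1+\eta h)$, so that $\mathbb Et=q$ and $\operatorname{Var}t>0$. The random variable
$$\xi=\frac{1+\zeta h}{1+\eta h}\cdot\frac{1+\eta\gamma}{1+\zeta\gamma}=1+\frac{(t-q)(\zeta-\eta)}{\eta(1-q)+q\zeta}$$
has mean $1$. Hence $\varphi(\eta)-\varphi(\zeta)=\mathbb E[\xi-1-\ln\xi]\ge0$. For $\zeta\in[0,1]$, the last denominator lies in $[\eta(1-q),1]$ and $\xi$ is bounded, so (5) gives the lower bound. The upper bounds follow from $\varphi'(\eta)=0$ and $|\varphi''|\le\mathbb Eh^2+\gamma^2$. ∎

We now interpolate between the non-fading and the fading channel. For $\tau\in[0,1]$, let $\gamma_1,\dots,\gamma_K$ be independent, with $\gamma_k=h_k$ with probability $\tau$ and $\gamma_k=\gamma$ otherwise. Write $\mathbb E_\tau$ for expectation under this law, and put
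$$\mathbf M=\mathbf I+\sum_k\gamma_k\mathbf a_k\mathbf a_k^*,\qquad \mathbf S=\mathbf A^*\mathbf M^{-1}\mathbf A,\qquad \zeta_k=\mathbf a_k^*(\mathbf M-\gamma_k\mathbf a_k\mathbf a_k^*)^{-1}\mathbf a_k.$$
Note that $\zeta_k\in[0,1]$ does not depend on $\gamma_k$, and that $S_{kk}=\zeta_k/(1+\gamma_k\zeta_k)$.

For an integrable function $F$ of the gains, $\mathbb E_\tau F$ is a polynomial in $\tau$, and
$$\frac{d}{d\tau}\mathbb E_\tau F=\sum_l\mathbb E_\tau\Big[\mathbb E_h\,F|_{\gamma_l=h}-F|_{\gamma_l=\gamma}\Big].\tag{6}$$
For $F=\ln\det\mathbf M$, the bracket equals $\varphi(\zeta_l)$ by the matrix determinant lemma. Integrating over $\tau$ gives the identity
$$NC(\mathbf A)=\ln\det(\mathbf I+\gamma\mathbf W)+K\varphi(\eta)-D,\tag{7}$$
where
$$D=\int_0^1\sum_k\mathbb E_\tau\big[\varphi(\eta)-\varphi(\zeta_k)\big]\,d\tau\ \ge0.$$

**Theorem 1.** Every $N\times K$ signature matrix with $K/N=\beta$ satisfies $C(\mathbf A)\le C^\star$.

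*Proof.* Take $\eta=\eta_\star$ and define
$$b(\lambda)=x-1-\ln x\ge0,\qquad x=\frac{1+\gamma\lambda}{1+\gamma\beta}.$$
Since $\operatorname{tr}\mathbf W=\beta N$, we have $\ln\det(\mathbf I+\gamma\mathbf W)=N\ln(1+\beta\gamma)-\operatorname{tr}b(\mathbf W)$. By (3) and (7),
$$N\big[C^\star-C(\mathbf A)\big]=\operatorname{tr}b(\mathbf W)+D,\tag{8}$$
and both terms are non-negative. ∎

The first term in (8) is the distance from the Cover–Wyner bound in a *non-fading* channel of gain $\gamma$. The second term is caused by fading alone.

### B. Tight signatures

The next two lemmas bound $D$ from below and from above.

**Lemma 2.**
$$D\gtrsim\int_0^1\tau\sum_{j\ne k}\big(\mathbb E_\tau|S_{jk}|^2\big)^2\,d\tau.$$

*Proof.* Fix $j\neq k$, and let $\mathbf M_{jk}$ be $\mathbf M$ with both users removed. Put $x=\mathbf a_j^*\mathbf M_{jk}^{-1}\mathbf a_j\in[0,1]$ and $y=\mathbf a_k^*\mathbf M_{jk}^{-1}\mathbf a_j$. The Sherman–Morrison formula gives
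$$\zeta_k=\mathbf a_k^*\mathbf M_{jk}^{-1}\mathbf a_k-|y|^2\frac{\gamma_j}{1+x\gamma_j},\qquad |S_{jk}|=\frac{|y|}{(1+x\gamma_j)(1+\gamma_k\zeta_k)}\le|y|.$$
When $\gamma_j$ increases, $\gamma_j/(1+x\gamma_j)$ increases at least as much as $\gamma_j/(1+\gamma_j)$ does. Therefore
$$\operatorname{Var}\big(\mathbb E_\tau[\zeta_k\mid\gamma_j]\big)\ge\big(\mathbb E_\tau|y|^2\big)^2\operatorname{Var}\frac{\gamma_j}{1+\gamma_j}\ge\tau\big(\mathbb E_\tau|S_{jk}|^2\big)^2\operatorname{Var}\frac h{1+h}.$$
The gains are independent, so Bessel's inequality gives
$$\mathbb E_\tau(\zeta_k-\eta)^2\ge\operatorname{Var}\zeta_k\ge\sum_{j\ne k}\operatorname{Var}\big(\mathbb E_\tau[\zeta_k\mid\gamma_j]\big).$$
Now apply Lemma 1. ∎

Let $\mathbf S^0=\mathbf A^*(\mathbf I+\gamma\mathbf W)^{-1}\mathbf A$ be the value of $\mathbf S$ at $\tau=0$, and define
$$J=\sum_{j\ne k}|S^0_{jk}|^4,\qquad J_0=\sum_k\big(S^0_{kk}-q/\gamma\big)^2.$$

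**Lemma 3.** If $\|\mathbf A\|^2\le\Lambda$, then $D\lesssim J+J_0$, and for every $\tau\in[0,1]$,
$$\mathbb E_\tau\sum_{j\ne k}|S_{jk}-S^0_{jk}|^4\lesssim J_0+\tau J.$$

*Proof.* A hat denotes a matrix with its diagonal set to zero. Since $\mathbf 0\preceq\mathbf S\preceq\mathbf G$, we have $|S_{jk}|\le1$ and $\|\hat{\mathbf S}\|\lesssim1$. Put $\mathbf Y=\hat{\mathbf S}-\hat{\mathbf S}^0$ and
$$u_k=S_{kk}-\frac{\eta}{1+\eta\gamma_k}=\frac{\zeta_k-\eta}{(1+\gamma_k\zeta_k)(1+\gamma_k\eta)},\qquad F=\sum_{j,k}|Y_{jk}|^4+\sum_ku_k^2.$$
At $\tau=0$ we have $F=J_0$. We will show that
$$\frac d{d\tau}\mathbb E_\tau F\lesssim\mathbb E_\tau F+J.\tag{9}$$

Let $\mathbf Z$ be the Hermitian matrix with entries $|Y_{jk}|^2Y_{jk}$. Fix $l$ and let $\mathbf v$ be column $l$ of $\hat{\mathbf S}$, so that $v_l=0$ and $\|\mathbf v\|\lesssim 1$. Define
$$R_l=u_l^2+|u_l|\,|\mathbf v^*\mathbf Z\mathbf v|+|u_l|\sum_k|u_k||v_k|^2+\sum_{j,k}|Y_{jk}|^2|v_j|^2|v_k|^2+\sum_j\big(|v_j|^4+|\hat S^0_{jl}|^4\big).$$
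A prime on any of these quantities denotes its value when $\gamma_l$ is reset to $\gamma$.

*Step 1: changing one gain.* Setting $\gamma_l=h$ gives
$$S_{jk}=S'_{jk}-\theta\,v'_j\overline{v'_k}\quad(j,k\ne l),\qquad \mathbf v=\frac{1+\gamma\zeta_l}{1+h\zeta_l}\,\mathbf v',\qquad\theta=\frac{(h-\gamma)(1+\gamma\zeta_l)}{1+h\zeta_l}.\tag{10}$$
Here $\mathbb E_h\theta^4\lesssim1$. Moreover, by Lemma 1,
$$|\mathbb E_h\theta|=(1+\gamma\zeta_l)^2|\varphi'(\zeta_l)|\lesssim|\zeta_l-\eta|\lesssim|u'_l|.$$

For the entries $Y_{jk}$ with $j\neq k$ and $j,k\ne l$, use
$$|y-w|^4\le|y|^4-4|y|^2\operatorname{Re}(\bar yw)+8|y|^2|w|^2+3|w|^4$$
with $y=Y'_{jk}$ and $w=\theta v'_j\overline{v'_k}$. The terms linear in $\theta$ sum to $-4\theta\,\mathbf v'^*\mathbf Z'\mathbf v'$. For $k\ne l$, expand $u_k^2=(u'_k-\theta|v'_k|^2)^2$. The remaining terms of $F$ satisfy $u_l^2\lesssim u_l'^2$ and $|Y_{jl}|^4\lesssim|v_j'|^4+|\hat S^0_{jl}|^4$. Averaging over $h$, and using $\sum_{j,k}|v'_j|^4|v'_k|^4\lesssim\sum_j|v'_j|^4$, we obtain
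$$\mathbb E_hF|_{\gamma_l=h}-F'\lesssim R'_l.$$

*Step 2: removing the primes.* Choose a constant $L\ge\gamma$ with $\mathbb P(h\le L)\ge1/2$. On the event $\gamma_l\le L$, equation (10) with $h=\gamma_l$ shows that $\mathbf v'$ is a bounded multiple of $\mathbf v$. On the same event $|u'_l|\lesssim|u_l|\le1$, and for $j,k\ne l$,
$$|u'_k-u_k|\lesssim|v_k|^2,\qquad|Y'_{jk}-Y_{jk}|\lesssim|v_jv_k|,\qquad|Z'_{jk}-Z_{jk}|\lesssim|Y_{jk}|^2|v_jv_k|+|v_jv_k|^3.$$
Substitution gives $R'_l\lesssim R_l$ on this event. The event has probability at least $1/2$ and is independent of $R'_l$. Hence $\mathbb E_\tau R'_l\lesssim\mathbb E_\tau R_l$.

*Step 3: summing over $l$.* Let $Q_{jk}=|\hat S_{jk}|^2$. The symmetric matrix $\mathbf Q$ has bounded row sums, so $\|\mathbf Q\|\lesssim1$. Also $\|\mathbf Q\|_{\rm F}^2\lesssim F+J$ and $\|\mathbf Z\|_{\rm F}^2\lesssim F$. The three middle terms of $R_l$ therefore sum to
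$$\sum_l|u_l|\,|(\hat{\mathbf S}\mathbf Z\hat{\mathbf S})_{ll}|\le\|\mathbf u\|\,\|\hat{\mathbf S}\|^2\|\mathbf Z\|_{\rm F}\lesssim F,$$
$$\sum_{l,k}|u_l|Q_{lk}|u_k|\le\|\mathbf Q\|\,\|\mathbf u\|^2\lesssim F,$$
$$\sum_{j,k}|Y_{jk}|^2(\mathbf Q^2)_{jk}\le F^{1/2}\|\mathbf Q\|\,\|\mathbf Q\|_{\rm F}\lesssim F+J.$$
The first and last terms sum to at most $F+\|\mathbf Q\|_{\rm F}^2+J$. Together with (6), this proves (9).

Grönwall's inequality now gives $\mathbb E_\tau F\lesssim J_0+\tau J$, which is the second assertion. Finally, $(\zeta_k-\eta)^2$ is independent of $\gamma_k$, and is $\lesssim u_k^2$ when $\gamma_k\le L$. Hence $\sum_k\mathbb E_\tau(\zeta_k-\eta)^2\lesssim\mathbb E_\tau F$, and Lemma 1 gives the first assertion. ∎

**Theorem 2.** Every tight signature matrix satisfies
$$C^\star-C(\mathbf A)\asymp\kappa(\mathbf A),\qquad\text{where}\quad\kappa(\mathbf A)=\frac1K\sum_{j\ne k}|\mathbf a_j^*\mathbf a_k|^4.$$

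*Proof.* Take $\eta=\eta_\star$. Tightness gives $\operatorname{tr}b(\mathbf W)=0$ and $\mathbf S^0=\mathbf G/(1+\beta\gamma)$. By (2), $q/\gamma=1/(1+\beta\gamma)$. Hence $J_0=0$ and $J\asymp K\kappa(\mathbf A)$. The upper bound follows from (8) and Lemma 3 with $\Lambda=\beta$.

For the lower bound, the triangle inequality gives
$$\Big(\sum_{j\ne k}\big(\mathbb E_\tau|S_{jk}|^2\big)^2\Big)^{1/4}\ge J^{1/4}-\Big(\mathbb E_\tau\sum_{j\ne k}|S_{jk}-S^0_{jk}|^4\Big)^{1/4}.$$
By Lemma 3, the right side is at least $J^{1/4}/2$ for all $\tau$ below a positive constant. Lemma 2 then gives $D\gtrsim J$. ∎

A tight matrix has $\sum_{j\ne k}|G_{jk}|^2=\beta-1$ for each $k$. Hence $\kappa\ge(\beta-1)^2/(K-1)$, with equality exactly for equiangular tight frames, which therefore lose $\Theta(1/N)$.

### C. The price of sparsity

**Theorem 3.**

(a) If a signature matrix has at most $dK$ non-zero entries, where $1\le d\le N$, then
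$$C^\star-C(\mathbf A)\gtrsim\frac1{d^2}+\frac1N.$$

(b) Let $\beta=\mu/\nu$ in lowest terms, and let $d$ be a positive multiple of $\nu$. There is an explicit tight $(d,\beta d)$-regular matrix with $C^\star-C(\mathbf A)\lesssim1/d^2$. If $d/\nu$ is a prime that is at least $\mu-1$, one can take $N=d^2/\nu$.

Consequently, let $C_d^\star$ be the supremum of $C(\mathbf A)$ over all matrices of load $\beta$, of any size, with at most $d$ non-zero entries per column. Then for every integer $d\ge1$,
$$\boxed{\,C^\star-C_d^\star\asymp d^{-2}\,}$$
and in particular $\sup_{\mathbf A}C(\mathbf A)=C^\star$.

*Proof of (a).* Take $\eta=\eta_\star$. Let $\mathcal I$ be the set of rows with at most $2\beta d$ non-zero entries, so that $|\mathcal I|\ge N/2$. Let $\mathbf B$ consist of these rows, and put $\mathbf V=\mathbf B\mathbf B^*$ and $\mathbf T=\mathbf B^*\mathbf B$. The Cauchy–Schwarz inequality in each row gives
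$$\|\mathbf B\mathbf x\|^2\le2\beta d\sum_{i,k}|B_{ik}|^2|x_k|^2\le2\beta d\,\|\mathbf x\|^2.$$

By (5), $b(\lambda)\gtrsim(\lambda-\beta)^2/d$ on $[0,2\beta d]$. Fischer's determinant inequality and $b\ge0$ give $\operatorname{tr}b(\mathbf W)\ge\operatorname{tr}b(\mathbf V)$. Therefore
$$\operatorname{tr}b(\mathbf W)\gtrsim\frac1d\,\|\mathbf V-\beta\mathbf I\|_{\rm F}^2.$$
Let $\delta\in(0,1)$ be a constant, fixed below. If $\|\mathbf V-\beta\mathbf I\|_{\rm F}^2>\delta N$, then (8) gives a loss $\gtrsim1/d$, and we are done. We may thus assume that
$$\|\mathbf V-\beta\mathbf I\|_{\rm F}^2\le\delta N.\tag{11}$$

We next show that $\mathbf S$ has substantial off-diagonal mass on the support of $\mathbf T$. Write $w_i=W_{ii}$, and let $\mathbf e_i$ be the $i$th coordinate vector. By Cauchy–Schwarz,
$$\operatorname{tr}(\mathbf S\mathbf T)=\sum_{i\in\mathcal I}(\mathbf W\mathbf e_i)^*\mathbf M^{-1}(\mathbf W\mathbf e_i)\ge\sum_{i\in\mathcal I}\frac{w_i^2}{M_{ii}}.$$
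Also $\mathbb E_\tau M_{ii}=1+w_i\mathbb E_\tau\gamma_1$, while $S_{kk}\le1/(1+\gamma_k)$ and $\operatorname{tr}\mathbf T=\sum_{i\in\mathcal I}w_i$. Applying Jensen's inequality and subtracting the diagonal terms gives
$$\sum_{j\ne k}T_{kj}\,\mathbb E_\tau S_{jk}\ge\sum_{i\in\mathcal I}\psi_\tau(w_i),\qquad\psi_\tau(w)=\frac{w^2}{1+w\,\mathbb E_\tau\gamma_1}-w\,\mathbb E_\tau\frac1{1+\gamma_1}.\tag{12}$$
Because the system is overloaded,
$$\psi_0(\beta)=\frac{\beta(\beta-1)}{(1+\beta\gamma)(1+\gamma)}>0.$$
Choose a constant $\tau_0>0$ such that $\psi_\tau(\beta)\ge\psi_0(\beta)/2$ and $\mathbb E_\tau\gamma_1\ge\gamma/2$ for $\tau\le\tau_0$. For such $\tau$, we have $|\psi_\tau'|\le1+2/\gamma$ on $[0,\infty)$. By (11), $\sum_{i\in\mathcal I}|w_i-\beta|\le\sqrt\delta\,N$. Fixing $\delta$ small enough makes the right side of (12) at least $N\psi_0(\beta)/8$.

Let $\Omega$ be the off-diagonal support of $\mathbf T$. A pair in $\Omega$ shares a row of $\mathcal I$, so $|\Omega|\le\min(4\beta^2d^2N,K^2)$. By (11), $\|\mathbf T\|_{\rm F}^2=\|\mathbf V\|_{\rm F}^2\lesssim N$. Two applications of Cauchy–Schwarz to (12) give, for $\tau\le\tau_0$,
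$$\sum_\Omega|\mathbb E_\tau S_{jk}|^2\gtrsim N,\qquad\sum_\Omega|\mathbb E_\tau S_{jk}|^4\gtrsim\frac{N^2}{|\Omega|}\gtrsim\frac N{d^2}+1.$$
Lemma 2 yields $D\gtrsim N/d^2+1$, and (8) completes the proof. ∎

*Proof of (b).* The construction adapts those of Steiner frames [12] and of mutually unbiased bases from nets [13]. Put $m=d/\nu$. Take a set $\mathcal P$ with $\mu$ partitions into *lines* of $m$ points, such that lines from different partitions meet in at most one point. The axis-parallel lines of $\{1,\dots,m\}^\mu$ always qualify. If $m\ge\mu-1$ is prime, so do $\mu$ parallel classes of the plane $\mathbb Z_m^2$.

For $\alpha=1,\dots,\mu$, define the unit vectors
$$\mathbf r_\alpha=\nu^{-1/2}\big(e^{2\pi\mathrm i\alpha s/\mu}\big)_{s=0}^{\nu-1},\qquad\text{which satisfy}\quad\sum_\alpha\mathbf r_\alpha\mathbf r_\alpha^*=\beta\mathbf I_\nu.$$
On each line of partition $\alpha$, place the $m$ columns $\mathbf f$ of the unitary Fourier matrix of order $m$, extended by zeros to $\mathcal P$. Use the vectors $\mathbf f\otimes\mathbf r_\alpha$ as signatures. This gives a $(d,\beta d)$-regular matrix with $N=\nu|\mathcal P|$ and $K=\mu|\mathcal P|$.

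The vectors $\mathbf f$ of one partition form an orthonormal basis of $\mathbb C^{\mathcal P}$. Hence
$$\mathbf W=\mathbf I\otimes\sum_\alpha\mathbf r_\alpha\mathbf r_\alpha^*=\beta\mathbf I.$$
Users from the same partition are orthogonal, and users from different partitions have $|G_{jk}|\le1/m$. Since $\sum_{j\ne k}|G_{jk}|^2=\beta-1$ for each $k$, we get $\kappa\le(\beta-1)/m^2$. Theorem 2 now applies.

For the final assertion of the theorem, round $d$ down to a multiple of $\nu$. The finitely many cases $d<\nu$ are absorbed in the constant. ∎

If $\beta$ is an integer and a Hadamard matrix of order $d$ exists, it can replace the Fourier matrix. The chips are then $\pm d^{-1/2}$, as in the binary spreading of [1].

### D. Locally tree-like regular signatures

We return to the scheme of [1]. A sequence of factor graphs is *locally tree-like* if, for every fixed radius, the fraction of nodes whose neighborhood of that radius contains a cycle tends to zero.

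**Theorem 4.** Fix $d\ge2$ with $\beta d$ an integer. Let $\mathbf A_N$ be $(d,\beta d)$-regular matrices, with arbitrary phases and locally tree-like factor graphs. Then
$$\limsup_{N\to\infty}\Big|C(\mathbf A_N)-C^{\rm RS}-\frac{(1-\eta_0)^2}{2\beta d}\Big|\lesssim\frac1{d^2},\qquad\liminf_{N\to\infty}\big[C^\star-C(\mathbf A_N)\big]\gtrsim1.$$

*Proof.* Put $\epsilon=1/d$. The spectrum of $\mathbf W$ lies in $[0,\beta d]$, and phases can be removed on a tree by unitary diagonal scaling. By polynomial approximation, the normalized resolvent sums used below converge to their values on the $(d,\beta d)$-regular tree.

The limiting spectral law of $\mathbf W$ is that of [1], [14]. It is supported in $[0,(1+\sqrt\beta)^2]$, and has mean $\beta$ and variance $\beta(1-\epsilon)\ge\beta/2$. On this interval $b(\lambda)\gtrsim(\lambda-\beta)^2$, so the second assertion follows from (8).

For the first assertion, take $\eta=\eta_0$ in (7). We evaluate the determinant first and then bound $D$.

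Consider the tree with all gains equal to $s>0$. Let $a$ be the diagonal entry of $(\mathbf I+s\mathbf W)^{-1}$ at a resource from which one user has been detached. Every user has $\zeta_k=a$, and the Schur complement formula gives
$$\frac1a=1+\frac{(\beta-\epsilon)s}{1+(1-\epsilon)sa}.$$
Hence $sS_{kk}=sa/(1+sa)$ is the root $q_\epsilon(s)\in(0,1/\beta)$ of
$$L_\epsilon(x):=\ln\frac{x(1-\epsilon x)}{(1-x)(1-\beta x)}=\ln s.$$
On this interval $L_\epsilon'\ge1$, and $L_\epsilon(x)=L_0(x)-\epsilon x+O(\epsilon^2)$ uniformly. The equation $\eta+\beta q=1$ says that $L_0(q)=\ln\gamma$. Thus $q_\epsilon(\gamma)=q+O(\epsilon)$.

Since $\frac{d}{ds}\ln\det(\mathbf I+s\mathbf W)=\sum_kS_{kk}$, integration by parts gives
$$\begin{aligned}\lim_{N\to\infty}\frac1N\ln\det(\mathbf I+\gamma\mathbf W)&=\beta\int_0^\gamma\frac{q_\epsilon(s)}s\,ds=\beta\int_0^{q_\epsilon(\gamma)}\big[\ln\gamma-L_\epsilon(x)\big]dx\\&=\beta\ln(1+\eta\gamma)+\eta-1-\ln\eta+\frac{\beta q^2}{2d}+O(d^{-2}).\end{aligned}\tag{13}$$
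Adding $\beta\varphi(\eta)$ and using $\beta q=1-\eta$ gives $C^{\rm RS}+(1-\eta_0)^2/(2\beta d)+O(d^{-2})$.

It remains to show that $\limsup D/N\lesssim d^{-2}$. First,
$$J_0/K\to\big(q_\epsilon(\gamma)-q\big)^2/\gamma^2\lesssim d^{-2}.$$
Next, $\|\mathbf S^0\|\le1/\gamma$, so $\sum_j|S^0_{jk}|^2\le\gamma^{-2}$. On the tree, $|S^0_{jk}|$ depends only on the distance between $j$ and $k$, and there are at least $d(\beta d-1)$ users at each positive even distance from $k$. Therefore
$$\lim J/K\le\frac{1}{\gamma^4d(\beta d-1)}.$$

To apply Lemma 3 with a constant independent of $d$, put $\Lambda=(1+\sqrt\beta)^2+1$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf W$ with eigenvalues at most $\Lambda$. It discards only $o(N)$ dimensions. By Fischer's inequality,
$$0\le C(\mathbf A)-C(\boldsymbol\Pi\mathbf A)\le N^{-1}\,\mathbb Eh\,\operatorname{tr}\big((\mathbf I-\boldsymbol\Pi)\mathbf W\big)=o(1).$$
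Replacing $\mathbf A$ by $\boldsymbol\Pi\mathbf A$ also changes $\ln\det(\mathbf I+\gamma\mathbf W)$ by $o(N)$. It changes $\mathbf S^0$ by $o(\sqrt N)$ in Frobenius norm, and hence $J$ and $J_0$ by $o(N)$. So $D$ changes by $o(N)$, and Lemma 3 applied to $\boldsymbol\Pi\mathbf A$ gives the required bound. ∎

## IV. Numerical Results

Consider $\beta=2$, with each user active with probability $1/2$. Equation (2) is then quadratic, and
$$C^\star=2\ln\frac{1+\sqrt{1+2\,\mathsf{snr}}}2.$$
For $\mathsf{snr}=12$ (10.8 dB), we have $\eta_\star=1/3$ and $\eta_0=1/4$. The table compares five schemes.

| Signatures | Throughput (bits per resource) |
|---|---|
| Dense RS, from (4) | 2.918 |
| No spreading, two users per resource ($d=1$) | 3.011 |
| Locally tree-like regular [1], $d=2$, as $N\to\infty$ | at most 3.032 |
| Construction of Theorem 3(b), $d=2$, size $4\times8$ | 3.122 |
| Optimum $C^\star$ | 3.170 |

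The third entry follows from (7) with $\eta=\eta_0$, using $D\ge0$ and the exact integral in (13). The fourth is the exact average over the $2^8$ activity patterns.

In this example, a binary $4\times8$ matrix with two chips per user closes about 80% of the gap between dense RS and the optimum. By Theorem 1, no signature matrix of this load can improve on it by more than 0.05 bit per resource.

## V. Concluding Remarks

For overloaded systems with i.i.d. non-constant flat fading of finite fourth moment, the optimum throughput of linear spreading is $C^\star$. Restricting each user to $d$ chips costs $\Theta(1/d^2)$. Regular signatures attain this order when their phases are chosen to make the matrix tight. Locally tree-like regular signatures gain $\Theta(1/d)$ over dense RS for large $d$, but do not approach the optimum.

The constants in Theorems 2–4 depend on the load, the fading law and the signal-to-noise ratio, and we have not optimized them. The leading constant in Theorem 3 remains open. So does its order when the signal-to-noise ratio grows with $d$. The analysis concerns joint decoding with Gaussian codebooks, and does not address finite constellations or the mean-square-error version of the conjecture in [9].
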